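\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\erf}{erf}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\iu}{\mathrm{i}}

\begin{document}

\title{Bottlenecks and spectral gaps of fractional graph Laplacians}
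\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that the square root in Cheeger's inequality disappears for fractional graph Laplacians $L^\alpha$ with $0<\alpha<1/2$. On every strongly connected weighted digraph, the Cheeger constant $h_\alpha$ and the Poincar\'e constant of $L^\alpha$ agree up to a factor that depends only on $\alpha$. For undirected graphs we find the optimal constants,
\[
\frac12\,\lambda_2(L)^\alpha\le h_\alpha\le\frac{\Gamma(1/2-\alpha)}{\sqrt\pi\,\Gamma(1-\alpha)}\,\lambda_2(L)^\alpha .
\]
No such comparison holds for $\alpha\ge1/2$. For fixed $\alpha<1/2$ we also compare cuts and eigenvalues for the normalized fractional random walk and for arbitrary demands between nodes. On undirected or balanced networks with $n$ nodes the loss is $O(\log n)$ for all edge weights, and this order is attained. We apply the results to relaxation times, spectral partitioning and commute times.

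\medskip
\noindent\emph{Keywords:} nonlocal dynamics, fractional Laplacian, Cheeger inequality, directed networks, matrix functions

\noindent 2020 Math Subject Classification: 05C50, 05C81, 15A16, 60J27
\end{abstract}

\section{Introduction}

Diffusion on a network is slow whenever some set of nodes is weakly connected to the rest. Cheeger's inequality gives a partial converse: the conductance $\Phi$ and the spectral gap $\lambda$ of a random walk satisfy $\lambda/2\le\Phi\le\sqrt{2\lambda}$; see \cite{Alon,LawlerSokal} and, for directed graphs, \cite{Chung}. The two bounds have different orders because there is a second cause of slowness. On a long cycle, for instance, the walker spends most of its time retracing its own steps.

Nonlocal dynamics let the walker jump to distant nodes. Riascos and Mateos \cite{RM} generate such jumps with a fractional power $L^\alpha$ of the graph Laplacian. Benzi, Bertaccini, Durastante and Simunec \cite{BBDS} extended the construction to directed networks, estimated the decay of the jump rates, and observed in experiments that efficient exploration goes with a large spectral gap. Later work has treated directed transport \cite{RMP}, numerical methods \cite{BS} and regularized operators \cite{BDDM,FM}. Since $L^\alpha$ is the Laplacian of a complete weighted graph, it has cuts of its own. Here we ask whether these cuts are the \emph{only} cause of slow fractional diffusion.

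Two kinds of remedy for the square root are known for general graphs. The first brings in more spectral information: Kwok et al.\ \cite{KLLOT} prove $\Phi=O(k)\lambda_2/\sqrt{\lambda_k}$. For the fractional cycle with $\alpha<1/2$, this bound and the classical one both lose a factor $n^\alpha$. The second replaces conductance by another quantity, as in the Schur complement inequality of Schild \cite{Schild} and the characterizations of the relaxation time by Hermon \cite{Hermon}. For general demands, the inequality of Koutis, Miller and Peng \cite{KMP} loses a factor of order $1/\Phi$. For nonlocal forms, Wang and Wang \cite{WW} derive isoperimetric inequalities from functional ones, with constants involving a smoothing estimate for the semigroup. A threshold at $1/2$, for a different family of isoperimetric constants, appears in \cite{LT}. To our knowledge, none of the existing results compares the ordinary cuts of $L^\alpha$ linearly with its gap on all networks.

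Our first goal is to prove such a comparison for $\alpha<1/2$. Section~\ref{sec:cheeger} gives the optimal constant for connected undirected graphs, and a constant of the optimal order $(1-2\alpha)^{-1}$ for strongly connected digraphs. In the directed case the relevant gap of $L$ is a singular value. Our second goal is to control the whole quadratic form of $L^\alpha$ by its cuts, again for $\alpha<1/2$. Section~\ref{sec:demands} does this up to a logarithmic factor, which is $O(\log n)$ for fixed $\alpha$ on undirected or balanced networks, and deduces a Cheeger inequality for the normalized walk of \cite{RM,BBDS}. Section~\ref{sec:sharp} shows that the constant, the logarithm and the threshold $1/2$ cannot be improved. Applications follow in Section~\ref{sec:applications}.

\subsection{Preliminaries and notation}

Throughout, $G=(V,E,W)$ is a strongly connected weighted digraph without loops and with $n\ge2$ nodes. Its out-degrees are $d_i=\sum_jw_{ij}$ and its Laplacian is $L=\diag(d_i)-W$. Let $\mu$ be the positive probability vector with $\mu^TL=0$, and let $\mu_{\min}$ be its smallest entry. If $G$ is \emph{balanced}, meaning that in- and out-degrees coincide, then $\mu$ is uniform. This includes undirected graphs, for which we write $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$ for the eigenvalues of $L$.

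Vectors are real unless stated otherwise, and $\one_S$ is the indicator of $S\subseteq V$. Norms and orthogonality refer to $\langle f,g\rangle=\sum_i\mu_if(i)\overline{g(i)}$. We put
\[
\gamma=\min_{0\ne f\perp\one}\frac{\|Lf\|}{\|f\|},\qquad \kappa=\frac{\|L\|}{\gamma}.
\]
The number $\gamma$ is the singular value gap of Chatterjee \cite{Chatterjee}; see also \cite{EL}. For undirected graphs $\gamma=\lambda_2$, and $\kappa=\lambda_n/\lambda_2$ is the relative spectral gap used in \cite{BBDS}.

We call $M$ a \emph{$\mu$-Laplacian} if its off-diagonal entries are nonpositive, $M\one=0$ and $\mu^TM=0$. Its energy and its variation are
\[
\E_M(f)=\langle Mf,f\rangle=\frac12\sum_{i\ne j}\mu_i|M_{ij}|\,(f(i)-f(j))^2,\qquad
\V_M(f)=\frac12\sum_{i\ne j}\mu_i|M_{ij}|\,|f(i)-f(j)|.
\]
The flow $\cut_M(S)=\sum_{i\in S,\,j\notin S}\mu_i|M_{ij}|$ equals $\cut_M(V\setminus S)$. Consequently
\begin{equation}\label{eq:coarea}
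\cut_M(S)=\E_M(\one_S),\qquad \V_M(f)=\int_\R\cut_M(\{f>r\})\dd r .
\end{equation}

\subsubsection{Fractional Laplacian and its cuts}

For $s>0$ let $R_s=s(sI+L)^{-1}$ and $T_s=I-R_s=s^{-1}LR_s$. The matrix $R_s$ is positive and row-stochastic, and $\mu^TR_s=\mu^T$. Thus $T_s$ is a $\mu$-Laplacian. For $\alpha\in(0,1)$, the primary matrix function $L^\alpha$ of \cite{BBDS} has the classical representations \cite{Balakrishnan}
\begin{equation}\label{eq:rep}
L^\alpha=\sigma_\alpha\int_0^\infty T_s\dd(s^\alpha)=\frac{\alpha}{\Gamma(1-\alpha)}\int_0^\infty(I-e^{-tL})\frac{\dd t}{t^{1+\alpha}},\qquad\sigma_\alpha=\frac{\sin\pi\alpha}{\pi\alpha}.
\end{equation}
Indeed, all three matrices annihilate $\one$. On the invariant subspace $\one^\perp$ the spectrum of $L$ lies in the open right half-plane, where the scalar identities hold and may be differentiated. So $L^\alpha$ is a $\mu$-Laplacian with negative off-diagonal entries, and we write $\E_\alpha$, $\V_\alpha$, $\cut_\alpha$ for its energy, variation and cuts. We shall use that $\sigma_\alpha\le\min\{1,\frac4\pi(1-\alpha)\}$, and that $\sigma_\alpha>1/2$ for $\alpha\le1/2$.

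\begin{definition}
For a positive vector $m$ let $m(S)=\sum_{i\in S}m_i$ and $\Var_m(f)=\min_c\sum_im_i(f(i)-c)^2$. The \emph{Cheeger constant} and the \emph{Poincar\'e constant} of $L^\alpha$ with respect to $m$ are
\[
h_\alpha(m)=\min_{0<m(S)\le m(V)/2}\frac{\cut_\alpha(S)}{m(S)},\qquad
\lambda^{(\alpha)}(m)=\min_{f\text{ nonconstant}}\frac{\E_\alpha(f)}{\Var_m(f)}.
\]
We omit the argument when $m=\mu$.
\end{definition}

For undirected graphs $\lambda^{(\alpha)}=\lambda_2^\alpha$, and $h_\alpha$ is the minimum of $|S|^{-1}\sum_{i\in S,\,j\notin S}|(L^\alpha)_{ij}|$ over $0<|S|\le n/2$.

We recall two standard facts. Say that $c$ is an $m$-median of $z$ if both $\{z>c\}$ and $\{z<c\}$ have mass at most $m(V)/2$. For such a $c$,
\begin{equation}\label{eq:easy}
\lambda^{(\alpha)}(m)\le2h_\alpha(m),\qquad h_\alpha(m)\sum_im_i|z(i)-c|\le\V_\alpha(z).
\end{equation}
The first inequality comes from testing with indicators. The second follows from \eqref{eq:coarea}, using the sets $\{z>r\}$ for $r\ge c$ and their complements for $r<c$. Finally, the signed square $x^{[2]}=x|x|$, which we apply entrywise to vectors, satisfies
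\begin{equation}\label{eq:square}
\tfrac12(x-y)^2\le|x^{[2]}-y^{[2]}|\le\min\bigl\{x^2+y^2,\ |x-y|(|x|+|y|)\bigr\}.
\end{equation}

\section{Linear Cheeger inequalities for fractional Laplacians}\label{sec:cheeger}

As in the classical proof of Cheeger's inequality, we find a good cut among the level sets of a slowly varying vector. In the undirected case the spectral theorem yields the best constant. In the directed case we work with resolvents instead.

\subsection{Undirected networks}

We begin by rewriting an average over level sets as an average over complex powers.

\begin{lemma}\label{lem:cauchy}
Let $u\ge0$ be a vector and let $S_r=\{u>r\}$. For $\xi\in\R$ put $v_\xi=u^{1+\iu\xi}$ entrywise, with $0^{1+\iu\xi}=0$. Then, for every matrix $M$,
\[
\int_0^\infty\langle M\one_{S_r},\one_{S_r}\rangle\,2r\dd r=\int_\R\langle Mv_\xi,v_\xi\rangle\frac{\dd\xi}{\pi(1+\xi^2)}.
\]
\end{lemma}

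\begin{proof}
For $x,y>0$, the characteristic function of the Cauchy distribution gives
\[
\int_\R x^{1+\iu\xi}y^{1-\iu\xi}\frac{\dd\xi}{\pi(1+\xi^2)}=xy\,e^{-|\log x-\log y|}=\min\{x,y\}^2=\int_0^{\min\{x,y\}}2r\dd r.
\]
The outer expressions both vanish if $xy=0$. Take $x=u(j)$ and $y=u(i)$, multiply by $\mu_iM_{ij}$, and sum.
\end{proof}

\begin{proposition}\label{prop:concave}
Let $G$ be undirected, and let $f$ be an eigenvector for $\lambda_2$, with its sign chosen so that $|\{f>0\}|\le n/2$. Let $\psi:[0,\infty)\to[0,\infty)$ be continuous, concave and nondecreasing. Then there is $r\ge0$ such that $S=\{f>r\}$ is nonempty and
\[
\frac{\langle\psi(L)\one_S,\one_S\rangle}{\mu(S)}\le\Psi:=\int_\R\psi\bigl((1+\xi^2)\lambda_2\bigr)\frac{\dd\xi}{\pi(1+\xi^2)}.
\]
\end{proposition}

\begin{proof}
Let $u=\max\{f,0\}$, and scale $f$ so that $\|u\|=1$. Wherever $u(i)>0$ we have $(Lu)(i)\le(Lf)(i)=\lambda_2u(i)$. Hence $\langle Lu,u\rangle\le\lambda_2$.

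The derivative of $x\mapsto x^{1+\iu\xi}$ has constant modulus $\sqrt{1+\xi^2}$ on $(0,\infty)$, so the map is Lipschitz on $[0,\infty)$ with this constant. Therefore $\|v_\xi\|=1$ and
\[
\langle Lv_\xi,v_\xi\rangle=\frac1{2n}\sum_{i,j}w_{ij}|v_\xi(i)-v_\xi(j)|^2\le(1+\xi^2)\lambda_2.
\]
Expand $v_\xi$ in an orthonormal eigenbasis of $L$. Jensen's inequality and the monotonicity of $\psi$ give
\[
\langle\psi(L)v_\xi,v_\xi\rangle\le\psi(\langle Lv_\xi,v_\xi\rangle)\le\psi\bigl((1+\xi^2)\lambda_2\bigr).
\]
By Lemma~\ref{lem:cauchy}, $\int_0^\infty\langle\psi(L)\one_{S_r},\one_{S_r}\rangle\,2r\dd r\le\Psi$. Since $\int_0^\infty\mu(S_r)\,2r\dd r=1$, some nonempty $S_r$ has the required property.
\end{proof}

For $\psi(x)=x^\alpha$, the integral $\Psi$ converges exactly when $\alpha<1/2$.

\begin{theorem}\label{thm:undirected}
Let $G$ be a connected weighted undirected graph. If $0<\alpha<1/2$, then
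\begin{equation}\label{eq:main}
\frac12\lambda_2^\alpha\le h_\alpha\le C_\alpha\lambda_2^\alpha,\qquad C_\alpha=\frac{\Gamma(1/2-\alpha)}{\sqrt\pi\,\Gamma(1-\alpha)}.
\end{equation}
For the remaining exponents,
\begin{equation}\label{eq:large}
h_{1/2}\le\frac{4+\log\kappa}{\pi}\,\lambda_2^{1/2},\qquad
h_\alpha\le\frac{4\alpha\,\kappa^{\alpha-1/2}}{\pi(2\alpha-1)}\,\lambda_2^\alpha\quad(1/2<\alpha<1).
\end{equation}
\end{theorem}

\begin{proof}
The lower bound is in \eqref{eq:easy}. The upper bound in \eqref{eq:main} follows from Proposition~\ref{prop:concave} with $\psi(x)=x^\alpha$, because $\frac1\pi\int_\R(1+\xi^2)^{\alpha-1}\dd\xi=C_\alpha$.

For \eqref{eq:large} take $\psi(x)=\min\{x,\lambda_n\}^\alpha$, so that still $\psi(L)=L^\alpha$. Splitting the integral at $|\xi|=1$ and $|\xi|=\sqrt\kappa$ gives
\[
\Psi\le\frac2\pi\lambda_2^\alpha\Bigl(1+\int_1^{\sqrt\kappa}\xi^{2\alpha-2}\dd\xi+\kappa^{\alpha-1/2}\Bigr),
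\]
which implies both bounds.
\end{proof}

\begin{remark}
Proposition~\ref{prop:concave} also applies to classical diffusion. With $\psi(x)=1-e^{-tx}$ it gives a set $S$ of at most $n/2$ nodes such that a walker started uniformly in $S$ is outside $S$ at time $t$ with probability at most $\erf\sqrt{\lambda_2t}$. At an independent exponential time of rate $s$, the corresponding bound is $\sqrt{\lambda_2/(\lambda_2+s)}$.
\end{remark}

\subsection{Directed networks}

It is pointed out in \cite{BBDS} that the Euclidean numerical range of $L$ can meet the negative real axis. For the inner product weighted by $\mu$, however, $\langle Lf,f\rangle\ge0$. This places $L$ in the setting of Kato's theory of fractional powers \cite{Kato}, from which we need only an elementary estimate.

\begin{lemma}\label{lem:resolvent}
For $s>0$ we have $\|R_s\|\le1$, $\|T_s\|\le1$, $\|T_sf\|\le\|Lf\|/s$ and $\|T_sf\|^2\le\E_{T_s}(f)$.
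\end{lemma}

\begin{proof}
We have $\langle T_sf,R_sf\rangle=s^{-1}\E_L(R_sf)\ge0$. Since $f=R_sf+T_sf$, it follows that $\|R_sf\|^2+\|T_sf\|^2\le\|f\|^2$ and $\langle T_sf,f\rangle\ge\|T_sf\|^2$. The remaining bound follows from $T_s=s^{-1}R_sL$.
\end{proof}

The next lemma applies the Cauchy--Schwarz step of Cheeger's argument to all the resolvents, always with the same vector.

\begin{lemma}\label{lem:onescale}
Let $0<\alpha<1/2$ and $t>0$. If $\|g\|\le a$ and $\|Lg\|\le ta$, then
\[
\V_\alpha(g^{[2]})\le\frac{\sigma_\alpha(2t)^\alpha}{1-2\alpha}\,a^2.
\]
\end{lemma}

\begin{proof}
The numbers $\mu_i(R_s)_{ij}$ form a probability distribution on $V\times V$ with both marginals equal to $\mu$. The two upper bounds in \eqref{eq:square} therefore give
\[
\V_{T_s}(g^{[2]})\le\|g\|^2,\qquad\V_{T_s}(g^{[2]})\le\sqrt2\,\|g\|\,\E_{T_s}(g)^{1/2},
\]
the second by the Cauchy--Schwarz inequality. By Lemma~\ref{lem:resolvent}, $\E_{T_s}(g)\le ta^2/s$. Now \eqref{eq:rep} yields
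\[
\V_\alpha(g^{[2]})=\sigma_\alpha\int_0^\infty\V_{T_s}(g^{[2]})\dd(s^\alpha)\le\sigma_\alpha a^2\int_0^\infty\min\bigl\{1,\sqrt{2t/s}\bigr\}\dd(s^\alpha)=\frac{\sigma_\alpha(2t)^\alpha}{1-2\alpha}\,a^2.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:directed}
Let $G$ be a strongly connected weighted digraph. For $0<\alpha<1$,
\begin{equation}\label{eq:gap}
(1-\alpha)\gamma^\alpha\le\lambda^{(\alpha)}\le\frac4\pi\gamma^\alpha.
\end{equation}
For $0<\alpha<1/2$,
\begin{equation}\label{eq:directed}
\frac12\lambda^{(\alpha)}\le h_\alpha\le\frac{2}{1-2\alpha}\,\lambda^{(\alpha)}.
\end{equation}
\end{theorem}

\begin{proof}
If $f\perp\one$, then $R_sf\perp\one$, so $\gamma\|R_sf\|\le\|LR_sf\|=s\|T_sf\|$. Thus $\|f\|\le(1+s/\gamma)\|T_sf\|$. By Lemma~\ref{lem:resolvent} and a beta integral,
\[
\E_\alpha(f)\ge\sigma_\alpha\|f\|^2\int_0^\infty\frac{\dd(s^\alpha)}{(1+s/\gamma)^2}=(1-\alpha)\gamma^\alpha\|f\|^2.
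\]
Next choose a unit vector $f\perp\one$ with $\|Lf\|=\gamma$. By the same lemma,
\begin{equation}\label{eq:slow}
\|L^\alpha f\|\le\sigma_\alpha\int_0^\infty\min\{1,\gamma/s\}\dd(s^\alpha)=\frac{\sigma_\alpha\gamma^\alpha}{1-\alpha}\le\frac4\pi\gamma^\alpha.
\end{equation}
This proves \eqref{eq:gap}.

Let $g=f-c\one$, where $c$ is a $\mu$-median of this $f$. Then $\|g\|\ge1$, so $\|Lg\|\le\gamma\|g\|$. Since $0$ is a median of $g^{[2]}$, we obtain from \eqref{eq:easy} and Lemma~\ref{lem:onescale} that
\[
h_\alpha\le\frac{\V_\alpha(g^{[2]})}{\|g\|^2}\le\frac{\sigma_\alpha(2\gamma)^\alpha}{1-2\alpha}\le\frac{4\sqrt2}{\pi}\,\frac{(1-\alpha)\gamma^\alpha}{1-2\alpha}\le\frac{2\lambda^{(\alpha)}}{1-2\alpha}.
\]
The lower bound in \eqref{eq:directed} is again \eqref{eq:easy}.
\end{proof}

The following known example \cite[Example~6]{EL} shows that $\gamma$ cannot be replaced by the modulus of an eigenvalue.

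\begin{example}\label{ex:debruijn}
On $V=\{-1,1\}^k$, join $x$ to the two nodes $(x_2,\dots,x_k,\pm1)$ with weight $1/2$, and discard loops. The matrix $(I-L)^k$ has rank one, so every nonzero eigenvalue of $L$, and of $L^\alpha$, equals $1$. For $f(x)=\sum_jjx_j$ we have $(Lf)(x)=\sum_jx_j$, whence $\gamma\le\sqrt3/k$. By Theorem~\ref{thm:directed}, $h_\alpha\to0$ as $k\to\infty$ for every $\alpha<1/2$.
\end{example}

\section{Cut bounds for the quadratic form of a fractional Laplacian}\label{sec:demands}

In this section $0<\alpha<1/2$ and $G$ may be directed. So far the size of a set has been measured by $\mu$. Other choices, such as the one required by the normalized walk, lead to extremal vectors that involve many time scales of the diffusion. We separate these scales by a decomposition of Littlewood--Paley type.

\subsection{General demands}

\begin{lemma}\label{lem:split}
For every $f\perp\one$ and every integer $K\ge0$ there is a decomposition $f=g_0+\dots+g_K+g_*$ with
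\[
\sum_{k=0}^K\V_\alpha(g_k^{[2]})\le\frac{9\,\E_\alpha(f)}{1-2\alpha},\qquad\|g_*\|^2\le2^{1-K}\|f\|^2.
\]
\end{lemma}

\begin{proof}
Assume $f\ne0$ and let $b=\E_\alpha(f)/\|f\|^2$. For $0\le k\le K$, let $s_k$ minimize $\|T_sf\|$ subject to $2^kb\le s^\alpha\le2^{k+1}b$, and call the minimum $a_k$. By \eqref{eq:rep} and Lemma~\ref{lem:resolvent},
\begin{equation}\label{eq:budget}
\sigma_\alpha\sum_{k=0}^K2^kb\,a_k^2\le\E_\alpha(f)=b\|f\|^2.
\end{equation}
Put $g_0=R_{s_0}f$, $g_*=T_{s_K}f$ and, for $1\le k\le K$,
\[
g_k=(R_{s_k}-R_{s_{k-1}})f=\Bigl(1-\frac{s_{k-1}}{s_k}\Bigr)R_{s_k}T_{s_{k-1}}f.
\]
These vectors sum to $f$. The bound on $g_*$ follows from \eqref{eq:budget} and $\sigma_\alpha>1/2$.

Since $LR_s=sT_s$, we have $\|g_0\|\le\|f\|$ and $\|Lg_0\|\le s_0\|f\|$. Likewise $\|g_k\|\le a_{k-1}$ and $\|Lg_k\|\le s_ka_{k-1}$ for $k\ge1$. Lemma~\ref{lem:onescale} and \eqref{eq:budget} give
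\[
\sum_{k=0}^K\V_\alpha(g_k^{[2]})\le\frac{\sqrt2\,\sigma_\alpha}{1-2\alpha}\Bigl(2b\|f\|^2+\sum_{k=1}^K2^{k+1}b\,a_{k-1}^2\Bigr)\le\frac{6\sqrt2}{1-2\alpha}\,\E_\alpha(f).\qedhere
\]
\end{proof}

The number of scales that we need is governed by
\begin{equation}\label{eq:ell}
\ell=\min\Bigl\{1+\alpha\log_2\kappa,\ \log_2\frac1{\mu_{\min}}\Bigr\}.
\end{equation}
For undirected or balanced networks $\ell\le\log_2n$, whatever the weights. We fix $c_0=3600$ and make no attempt to optimize this value.

\begin{proposition}\label{prop:dominate}
For every vector $f$ there are finitely many vectors $z_k$ such that
\[
(f(i)-f(j))^2\le\sum_k|z_k(i)-z_k(j)|\quad\text{for all }i,j,\qquad\sum_k\V_\alpha(z_k)\le\frac{c_0\,\ell}{1-2\alpha}\,\E_\alpha(f).
\]
\end{proposition}

\begin{proof}
We give one construction for each term in \eqref{eq:ell}. Adding a constant to $f$ changes nothing, so we center each vector before applying Lemma~\ref{lem:split}. For a pair $i,j$ write $\Delta g=g(i)-g(j)$.

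\emph{The bound in terms of $\kappa$.} Apply Lemma~\ref{lem:split} with $K=\lceil\alpha\log_2\kappa\rceil$, and put $g_{K+1}=g_*$. By Lemma~\ref{lem:onescale} with $t=\|L\|$, and then by \eqref{eq:gap},
\[
(1-2\alpha)\V_\alpha(g_{K+1}^{[2]})\le\sqrt2\,\|L\|^\alpha\,2^{1-K}\|f\|^2\le2\sqrt2\,\gamma^\alpha\|f\|^2\le6\,\E_\alpha(f).
\]
By Cauchy--Schwarz and \eqref{eq:square}, $(\Delta f)^2\le2(K+2)\sum_{k=0}^{K+1}|\Delta(g_k^{[2]})|$. We may thus take $z_k=2(K+2)g_k^{[2]}$. The second inequality then holds with $c_0\ell$ replaced by $30(K+2)\le90(1+\alpha\log_2\kappa)$.

\emph{The bound in terms of $N=1/\mu_{\min}\ge n$.} Suppose first that all nonzero values of $|\Delta f|$ lie in $[\delta,n^2\delta]$ for some $\delta>0$. After centering, $\|f\|\le n^2\delta/2$. Apply Lemma~\ref{lem:split} with $K=\lceil3+5\log_2N\rceil$. For every node $i$,
\[
g_*(i)^2\le N\|g_*\|^2\le N\,2^{1-K}n^4\delta^2/4\le\delta^2/16.
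\]
So $|\Delta g_*|\le|\Delta f|/2$ whenever $\Delta f\ne0$, and for all pairs
\[
(\Delta f)^2\le4\Bigl(\sum_{k=0}^K\Delta g_k\Bigr)^2\le8(K+1)\sum_{k=0}^K|\Delta(g_k^{[2]})|.
\]
The vectors $z_k=8(K+1)g_k^{[2]}$ satisfy the statement with $c_0\ell$ replaced by $72(K+1)\le720\log_2N$.

For a general $f$ we group the increments by size, a device familiar from metric embeddings. Let $y_0<y_1<\cdots$ be the distinct values of $f$, and let $\delta_l=y_l-y_{l-1}$. For $p\in\mathbb Z$ put
\[
f_p=\sum_{l:\ n^p\le\delta_l<n^{p+1}}\delta_l\,\one_{\{f\ge y_l\}}.
\]
Then $f=y_0\one+\sum_pf_p$, and each nonzero $f_p$ is of the kind just treated, with $\delta=n^p$.

Consider a pair with $\Delta f>0$. All the $\Delta f_p$ are nonnegative; let $p'$ be the largest index for which $\Delta f_{p'}>0$. There are fewer than $n$ increments, so $\sum_{p\le p'-2}\Delta f_p\le n^{p'}\le\Delta f_{p'}$. Hence $\Delta f\le2\Delta f_{p'}+\Delta f_{p'-1}$, and for every pair
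\[
\sum_p(\Delta f_p)^2\le(\Delta f)^2\le5\sum_p(\Delta f_p)^2.
\]
The left inequality gives $\sum_p\E_\alpha(f_p)\le\E_\alpha(f)$. By the right one, it suffices to collect the vectors obtained for all the $f_p$ and multiply them by $5$. The resulting factor is $3600\log_2N$.
\end{proof}

A \emph{demand matrix} is a nonzero symmetric matrix $H$ with nonnegative entries and zero diagonal. Put $\Q_H(f)=\frac12\sum_{i,j}H_{ij}(f(i)-f(j))^2$ and
\[
\lambda_H=\min_{\Q_H(f)>0}\frac{\E_\alpha(f)}{\Q_H(f)},\qquad h_H=\min_{\Q_H(\one_S)>0}\frac{\cut_\alpha(S)}{\Q_H(\one_S)}.
\]
The first number is a generalized eigenvalue. The second is the value of the sparsest cut problem with demands $H$.

\begin{theorem}\label{thm:demands}
Let $G$ be a strongly connected weighted digraph and let $0<\alpha<1/2$. For every demand matrix $H$,
\[
\lambda_H\le h_H\le\frac{c_0\,\ell}{1-2\alpha}\,\lambda_H.
\]
\end{theorem}

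\begin{proof}
The first inequality comes from testing with indicators. For the second, \eqref{eq:coarea} and its analogue for $H$ give $\frac12h_H\sum_{i,j}H_{ij}|z(i)-z(j)|\le\V_\alpha(z)$ for every $z$. Summing over the vectors of Proposition~\ref{prop:dominate} yields $h_H\Q_H(f)\le c_0\ell\,\E_\alpha(f)/(1-2\alpha)$.
\end{proof}

In other words, if the cuts of an undirected graph on $V$ are dominated by those of $L^\alpha$, then so is its quadratic form, up to the stated factor.

\subsection{The normalized fractional random walk}

Let $q_i=(L^\alpha)_{ii}$ be the fractional degrees, and let $\theta=\max_iq_i/\min_iq_i$. The walk studied in \cite{RM,BBDS} has transition matrix $P^{(\alpha)}=I-\diag(q_i)^{-1}L^\alpha$. From now on $m_i=\mu_iq_i$, so that $m/m(V)$ is its stationary distribution. Its conductance and its Poincar\'e constant are
\[
\Phi_\alpha=h_\alpha(m),\qquad\bar\lambda_\alpha=\lambda^{(\alpha)}(m).
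\]
For undirected graphs, $\bar\lambda_\alpha$ is the smallest nonzero eigenvalue of $I-P^{(\alpha)}$.

\begin{theorem}\label{thm:walk}
Let $G$ be a strongly connected weighted digraph and let $0<\alpha<1/2$. Then
\[
\frac12\bar\lambda_\alpha\le\Phi_\alpha\le\frac{c_0\min\{\ell,\ 1+\log_2\theta\}}{1-2\alpha}\,\bar\lambda_\alpha,\qquad\text{and}\qquad\theta\le\frac{\max_id_i}{\alpha\min_id_i}.
\]
\end{theorem}

\begin{proof}
The lower bound is in \eqref{eq:easy}. For $H_{ij}=m_im_j/m(V)$, $i\ne j$, we have $\Q_H=\Var_m$ and $\Q_H(\one_S)\le\min\{m(S),m(V\setminus S)\}$. Hence
\begin{equation}\label{eq:product}
\lambda_H=\bar\lambda_\alpha,\qquad h_H\ge\Phi_\alpha,
\end{equation}
and Theorem~\ref{thm:demands} gives the bound with $\ell$.

For the bound with $\theta$, apply Lemma~\ref{lem:split} to $f\perp\one$ with $K=\lceil3+\log_2\theta\rceil$. Since $\Var_m(f)\ge(\min_iq_i)\|f\|^2$, we get
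\[
\Var_m(g_*)\le(\max_iq_i)\|g_*\|^2\le\Var_m(f)/4.
\]
Because $\Var_m^{1/2}$ is a seminorm, it follows that $\Var_m(f)\le4(K+1)\sum_{k=0}^K\Var_m(g_k)$. If $c$ is an $m$-median of $g_k$, then $c^{[2]}$ is an $m$-median of $g_k^{[2]}$. So \eqref{eq:easy} and \eqref{eq:square} give $\Phi_\alpha\Var_m(g_k)\le2\V_\alpha(g_k^{[2]})$. Altogether,
\[
\Phi_\alpha\Var_m(f)\le\frac{72(K+1)}{1-2\alpha}\,\E_\alpha(f)\le\frac{360(1+\log_2\theta)}{1-2\alpha}\,\E_\alpha(f).
\]

Finally, let $d=\max_id_i$. The matrix $dI-L$ is nonnegative and $e^{-tL}=e^{-dt}e^{t(dI-L)}$ is stochastic. The first two terms of the exponential series give
\[
td_ie^{-dt}\le1-(e^{-tL})_{ii}\le1-e^{-dt}.
\]
By \eqref{eq:rep}, $\alpha d_id^{\alpha-1}\le q_i\le d^\alpha$, which bounds $\theta$.
\end{proof}

In particular, for fixed $\alpha<1/2$, the two quantities are comparable on all strongly connected unweighted digraphs with bounded out-degree.

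\section{Optimality of the bounds on three families of graphs}\label{sec:sharp}

Two of our families are naturally weighted. The following standard sampling argument lets us remove the weights.

\begin{lemma}\label{lem:sample}
Let $G$ be undirected with largest edge weight $w$, and let $\alpha,\eta\in(0,1)$. If $\lambda_2/w>6\eta^{-2}\log(2n)$, then there is a simple unweighted graph on $V$ whose Laplacian $L'$ satisfies
\[
(1-\eta)^\alpha(L/w)^\alpha\preceq(L')^\alpha\preceq(1+\eta)^\alpha(L/w)^\alpha
\]
in the semidefinite order.
\end{lemma}

\begin{proof}
Scale so that $w=1$, and keep each edge $ij$ independently with probability $w_{ij}$. On $\one^\perp$, the matrix $L^{-1/2}L'L^{-1/2}$ has mean $I$. It is a sum of independent positive semidefinite matrices of norm at most $\rho=2/\lambda_2$. By the matrix Chernoff bound \cite[Theorem~1.1]{Tropp}, such a sum has an eigenvalue outside $[1-\eta,1+\eta]$ with probability at most $2n\,e^{-\eta^2/(3\rho)}<1$. Thus $(1-\eta)L\preceq L'\preceq(1+\eta)L$ for some outcome. The claim follows because $x^\alpha$ is operator monotone \cite[Theorem~V.1.9]{Bhatia}.
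\end{proof}

The same factors then control all cuts, fractional degrees and eigenvalues.

\subsection{Layered paths}

\begin{theorem}\label{thm:constant}
Let $0<\alpha<1/2$. Both constants in \eqref{eq:main} are optimal, even among simple unweighted graphs.
\end{theorem}

\begin{proof}
The complete graph with $n$ even has $L^\alpha=n^{\alpha-1}L$, and so $h_\alpha=\lambda_2^\alpha/2$. For the upper constant we first construct a birth and death chain and then turn it into an undirected graph.

\emph{The chain.} Fix integers $a,N\ge1$ and a rational $\varepsilon>0$. On $\{0,\dots,N\}$, give weight $(a+1)^2$ to each edge $k\to k-1$, weight $a^2$ to each edge $k\to k+1$ with $k\ge1$, and weight $\varepsilon$ to $0\to1$. The chain $X_t$ generated by $-L$ is reversible, so $L$ is self-adjoint. As $\varepsilon\to0$ we have $\mu_0\to1$, and we assume $\mu_0\ge2/3$.

Take $f(0)=0$ and $f(k)=(1+1/a)^k$ for $k\ge1$. Then $\mu_kf(k)^2$ has the same value $\beta$ for all $k\ge1$. Direct computation gives $\E_L(f)=\beta(N-1+(a+1)^2)$, and Cauchy--Schwarz gives $\Var_\mu(f)\ge\mu_0\|f\|^2=\mu_0N\beta$. The smallest nonzero eigenvalue therefore satisfies
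\begin{equation}\label{eq:chain-gap}
\lambda_2\le\frac1{\mu_0}\Bigl(1+\frac{(a+1)^2}{N}\Bigr).
\end{equation}

A set $S$ with $0<\mu(S)\le1/2$ lies in $\{1,\dots,N\}$. For such a set,
\begin{equation}\label{eq:calibration}
\sum_{k\in S,\ l\notin S}\mu_k(e^{-tL})_{kl}\ge\sum_{k\in S}\sum_{l=0}^N\mu_k(e^{-tL})_{kl}\sign(k-l)\ge\mu(S)\min_{k\ge1}\mathbb E_k\sign(k-X_t),
\end{equation}
because the terms with $l\in S$ in the middle sum cancel by reversibility.

As $\varepsilon\to0$, the expectations converge to those of the chain absorbed at $0$. Drive this chain by two independent Poisson clocks, of rates $(a+1)^2$ for downward and $a^2$ for upward steps, ignoring upward steps at $N$. Let $Y_t$ be the first count minus the second. Before absorption $k-X_t\ge Y_t$, and afterwards $\sign(k-X_t)=1$. Each limiting expectation is thus at least $F_a(t)=\mathbb E\sign Y_t$. There are finitely many sets $S$, so \eqref{eq:rep}, \eqref{eq:calibration} and Fatou's lemma give
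\[
\liminf_{\varepsilon\to0}h_\alpha\ge I_a:=\frac{\alpha}{\Gamma(1-\alpha)}\int_0^\infty\max\{F_a(t),0\}\frac{\dd t}{t^{1+\alpha}}.
\]
The number $I_a$ does not depend on $N$. As $a\to\infty$, the variable $Y_t/a$ converges in law to a Gaussian with mean and variance $2t$. Hence $F_a(t)\to\erf\sqrt t$. By Fatou's lemma and an integration by parts,
\[
\liminf_{a\to\infty}I_a\ge\frac{\alpha}{\Gamma(1-\alpha)}\int_0^\infty\frac{\erf\sqrt t}{t^{1+\alpha}}\dd t=\frac1{\Gamma(1-\alpha)}\int_0^\infty\frac{t^{-\alpha}e^{-t}}{\sqrt{\pi t}}\dd t=C_\alpha.
\]
Let $C<C_\alpha$. Choose $a$ large, then $N$ large, then $\varepsilon$ small. In view of \eqref{eq:chain-gap}, we obtain a chain with $h_\alpha>C\lambda_2^\alpha$. We fix it and mark its quantities with a hat.

\emph{The graph.} Choose $n$ so that all $n_k=n\hat\mu_k$ are integers, and replace state $k$ by a layer of $n_k$ nodes. Join nodes in distinct layers $k,l$ with weight $|\hat L_{kl}|/n_l$, which is symmetric by reversibility. Join nodes within layer $k$ with weight $B/n_k$, where $B$ is fixed with $B\ge\|\hat L\|$ and $B^\alpha\ge8\hat h_\alpha$.

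The new Laplacian acts as $\hat L$ on vectors that are constant on layers. It acts as the scalar $B+\hat L_{kk}$ on vectors of zero sum supported in layer $k$. In particular $\lambda_2=\hat\lambda_2$. If $S$ occupies a fraction $x_k$ of layer $k$, this orthogonal decomposition gives
\[
\cut_\alpha(S)-\hat h_\alpha\,\mu(S)\ge F(x):=\hat\E_\alpha(x)+B^\alpha\sum_k\hat\mu_kx_k(1-x_k)-\hat h_\alpha\sum_k\hat\mu_kx_k.
\]
The function $F$ is concave because $B^\alpha\ge\|\hat L^\alpha\|$. If $\mu(S)\le1/2$, then $x$ lies in the box $[0,3/4]\times[0,1]^N$. At a corner with $x_0=0$, we have $F\ge0$ by the definition of $\hat h_\alpha$. At a corner with $x_0=3/4$, we have $F\ge B^\alpha/8-\hat h_\alpha\ge0$. So $F\ge0$ on the box, and $h_\alpha\ge\hat h_\alpha>C\lambda_2^\alpha$.

As $n\to\infty$, the largest weight is $O(1/n)$ while $\lambda_2$ stays fixed. Lemma~\ref{lem:sample}, with $\eta$ small, gives a simple unweighted graph for which $h_\alpha>C\lambda_2^\alpha$ still holds.
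\end{proof}

Since $C_\alpha\sim\frac2\pi(1-2\alpha)^{-1}$ as $\alpha\to1/2$, the constant in \eqref{eq:directed} has the correct order as well.

\subsection{Nested cliques}

Fix integers $J\ge1$ and $n_0\ge2$, and take sets $V_0\subset\dots\subset V_J=V$ with $|V_k|=2^kn_0$. Let $\Pi_k$ be the Laplacian of the clique on $V_k$ with weights $1/|V_k|$, and let $\Pi_{-1}=0$. The matrix $\Pi_k$ is the orthogonal projector onto the vectors of zero sum supported in $V_k$. Define
\[
L=\sum_{k=0}^J2^{-k/\alpha}(\Pi_k-\Pi_{k-1}).
\]
Summation by parts writes $L$ as a positive combination of the $\Pi_k$. So $L$ is the Laplacian of a connected undirected graph, with weights at most $1/n_0$. Its fractional power is
\[
L^\alpha=\sum_{k=0}^Jb_k\Pi_k,\qquad b_k=2^{-k-1}\ \ (k<J),\qquad b_J=2^{-J}.
\]

\begin{proposition}\label{prop:cliques}
For every $\alpha\in(0,1)$, this graph has $\alpha\log_2\kappa=J$, $\theta\le2^{J+1}$ and $\Phi_\alpha\ge(J/1536)\,\bar\lambda_\alpha$.
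\end{proposition}

\begin{proof}
The value of $\kappa$ is read from the definition of $L$. Let $U_0=V_0$, $U_k=V_k\setminus V_{k-1}$ and $\beta=n_0/n$. For $i\in U_k$,
\[
q_i=\sum_{l\ge k}b_l\Bigl(1-\frac1{|V_l|}\Bigr)\in[2^{-k-1},2^{-k}].
\]
This bounds $\theta$ and gives $\beta/4\le m(U_k)\le\beta$.

Let $f$ equal $k$ on $U_k$. Then $\langle\Pi_kf,f\rangle\le\beta\sum_{l\le k}2^l(k-l)^2\le6\cdot2^k\beta$, so $\E_\alpha(f)\le6\beta(J+1)$. Also $\Var_m(f)\ge\beta J(J+1)(J+2)/48$. Hence $\bar\lambda_\alpha\le288/(J(J+2))$.

For $S\subset V$ put $x_k=|S\cap V_k|/|V_k|$. The formula for $L^\alpha$ gives
\[
\cut_\alpha(S)\ge\frac\beta2\sum_kx_k(1-x_k),\qquad m(S)\le\beta\sum_kx_k,\qquad m(V\setminus S)\le\beta\sum_k(1-x_k).
\]
If some $x_k$ lies in $[1/4,3/4]$, then $\cut_\alpha(S)\ge3\beta/32$, while $m(V)/2\le(J+1)\beta/2$. Otherwise, since $|x_{k+1}-x_k|\le1/2$, the $x_k$ are all below $1/4$ or all above $3/4$. In that case $\cut_\alpha(S)\ge\frac38\min\{m(S),m(V\setminus S)\}$. Thus $\Phi_\alpha\ge3/(16(J+1))$, and the claim follows.
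\end{proof}

For $n_0=2$, each of $\log_2n$, $1+\alpha\log_2\kappa$ and $1+\log_2\theta$ is at most $J+2$. So, for fixed $\alpha<1/2$, none of the logarithms in Theorem~\ref{thm:walk} can be replaced by a function of smaller order. By \eqref{eq:product}, the same holds for Theorem~\ref{thm:demands}. For $n_0=\lceil2^{2J/\alpha}\rceil$ and large $J$, Lemma~\ref{lem:sample} applies with $\eta=1/2$. It gives simple unweighted graphs with $\Phi_\alpha/\bar\lambda_\alpha\ge c\,\alpha\log n$, where $c>0$ is an absolute constant.

\subsection{The undirected cycle}

\begin{proposition}\label{prop:cycle}
Let $1/2\le\alpha<1$. There is $c>0$, depending only on $\alpha$, such that on the undirected cycle with $n\ge3$ nodes
\[
\frac{h_\alpha}{\lambda_2^\alpha}\ge\begin{cases}c\log n,&\alpha=1/2,\\ c\,n^{2\alpha-1},&\alpha>1/2.\end{cases}
\]
\end{proposition}

\begin{proof}
The letter $c$ denotes varying positive constants that depend only on $\alpha$. The kernel of the fractional Laplacian on $\mathbb Z$ is known \cite[Theorem~1.1]{CRSTV}: we have $(2-2\cos x)^\alpha=\sum_{k\ne0}\omega_k(1-e^{\iu kx})$, with
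\[
\omega_k=\frac{\Gamma(2\alpha+1)\sin\pi\alpha}{\pi}\,\frac{\Gamma(|k|-\alpha)}{\Gamma(|k|+1+\alpha)}\ge c\,|k|^{-1-2\alpha}.
\]
Identify the nodes with $\mathbb Z/n\mathbb Z$, let $0<|S|\le n/2$, and put $\varphi(k)=|S\setminus(S+k)|$. Since $L$ is circulant, $n\cut_\alpha(S)=\sum_{k\ne0}\omega_k\varphi(k)$. The function $\varphi$ is even and subadditive, and its mean over a period is $|S|(1-|S|/n)\ge|S|/2$.

For an integer $1\le r\le n$ let $\Sigma_r=\sum_{r\le k<3r}\varphi(k)$. If $1\le j\le r$, averaging $\varphi(j)\le\varphi(k+j)+\varphi(k)$ over $r\le k<2r$ gives $\varphi(j)\le2\Sigma_r/r$. Every residue is a sum of at most $2n/r$ such numbers $j$. Therefore $|S|/2\le4n\Sigma_r/r^2$. Summing over $r=1,3,9,\dots$, we obtain
\[
h_\alpha\ge\frac cn\sum_{l\ge0:\ 3^l\le n}3^{l(1-2\alpha)}.
\]
The claim follows because $\lambda_2\le4\pi^2/n^2$.
\end{proof}

Thus no inequality like \eqref{eq:main} holds for $\alpha\ge1/2$. As $\kappa$ is of order $n^2$ on the cycle, both bounds in \eqref{eq:large} have the optimal order in $\kappa$.

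\section{Applications}\label{sec:applications}

\subsection{Relaxation of fractional diffusion}

Let $\tau_\alpha$ be the first time $t$ at which $\|e^{-tL^\alpha}f\|\le\|f\|/e$ for all $f\perp\one$. This is the relaxation time of the consensus dynamics $\dot f=-L^\alpha f$. By duality it also governs the convergence of fractional diffusion to $\mu$ in the $\chi^2$ sense.

\begin{corollary}\label{cor:relax}
On every strongly connected weighted digraph,
\[
\frac{0.49}{\gamma^\alpha}\le\tau_\alpha\le\frac1{(1-\alpha)\gamma^\alpha}\quad(0<\alpha<1),\qquad
\frac1{9h_\alpha}\le\tau_\alpha\le\frac2{(1-2\alpha)h_\alpha}\quad(0<\alpha<1/2).
\]
\end{corollary}

\begin{proof}
Differentiating $\|e^{-tL^\alpha}f\|^2$ shows that $\|e^{-tL^\alpha}f\|\le e^{-t\lambda^{(\alpha)}}\|f\|$ for $f\perp\one$. So $\tau_\alpha\le1/\lambda^{(\alpha)}$, and Theorem~\ref{thm:directed} gives both upper bounds. For the unit vector in \eqref{eq:slow},
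\[
1-e^{-1}\le\|f-e^{-\tau_\alpha L^\alpha}f\|\le\tau_\alpha\|L^\alpha f\|\le\frac4\pi\tau_\alpha\gamma^\alpha.
\]
This is the first lower bound. The second follows because $h_\alpha\ge\lambda^{(\alpha)}/2\ge\gamma^\alpha/4$ for $\alpha<1/2$.
\end{proof}

For the local dynamics, $1/\gamma$ describes the relaxation of time averages, and the process itself can be much slower \cite{Chatterjee,EL}. For fractional diffusion no time averaging is needed. Example~\ref{ex:debruijn} shows that the eigenvalues of $L$ alone do not determine the order of $\tau_\alpha$.

\subsection{Spectral partitioning}

\begin{corollary}
Let $G$ be connected and undirected, let $0<\alpha<1/2$, and let $f$ be any eigenvector of $L$ for $\lambda_2$. Then some superlevel set $S$ of $f$ or $-f$, with $0<|S|\le n/2$, satisfies $\cut_\alpha(S)/\mu(S)\le2C_\alpha h_\alpha$.
\end{corollary}

\begin{proof}
Combine Proposition~\ref{prop:concave} for $\psi(x)=x^\alpha$ with $\lambda_2^\alpha\le2h_\alpha$.
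\end{proof}

The approximation factor is less than $3.34$ for $\alpha=1/4$, and it tends to $2$ as $\alpha\to0$. The candidate sets come from the original Laplacian and are the same for every $\alpha$.

\subsection{Commute times}

For $i\ne j$, let $t_{ij}$ be the expected number of steps that the walk $P^{(\alpha)}$ takes to go from $i$ to $j$ and back. Let $c_{ij}$ be the minimum of $\cut_\alpha(S)$ over the sets that contain $i$ but not $j$.

\begin{corollary}
On every strongly connected weighted digraph, and for $0<\alpha<1/2$,
\[
\frac{m(V)}{c_{ij}}\le t_{ij}\le\frac{c_0\,\ell}{1-2\alpha}\,\frac{m(V)}{c_{ij}}.
\]
\end{corollary}

\begin{proof}
Let $p$ be the probability that the walk started at $i$ reaches $j$ before returning to $i$. In any irreducible finite chain, $p\,t_{ij}$ is the reciprocal of the stationary probability of $i$ \cite[Corollary~2.8]{AF}. Here this reads $t_{ij}=m(V)/(m_ip)$.

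Let $f(k)$ be the probability of reaching $i$ before $j$ from $k$. Then $L^\alpha f$ vanishes outside $\{i,j\}$, so $\E_\alpha(f)=\mu_i(L^\alpha f)(i)=m_ip$. If $S$ contains $i$ but not $j$, then
\[
m_ip=\langle L^\alpha f,\one_S\rangle=\sum_lf(l)\sum_{k\in S}\mu_k(L^\alpha)_{kl}\le\cut_\alpha(S).
\]
Indeed, $0\le f\le1$, the inner sum is nonpositive for $l\notin S$, and it equals $\sum_{k\notin S}\mu_k|(L^\alpha)_{kl}|$ for $l\in S$. This proves the lower bound.

For the upper bound, apply Theorem~\ref{thm:demands} with a single unit demand between $i$ and $j$. Then $h_H=c_{ij}$ and $\lambda_H\le\E_\alpha(f)=m_ip$.
\end{proof}

For the ordinary walk between the endpoints of an undirected path, the corresponding lower bound is too small by a factor $n-1$.

\section{Conclusions}

We have shown that, for $\alpha<1/2$, the worst bottleneck of $L^\alpha$ determines the relaxation time of fractional diffusion on every strongly connected network, up to a factor that depends only on $\alpha$. The threshold $1/2$ is exact, and for undirected graphs we found the best constants in the underlying Cheeger inequality. In the same range of $\alpha$, cuts also determine generalized eigenvalues, the Poincar\'e constant of the normalized walk and its commute times, up to a factor of order $\ell/(1-2\alpha)$. On undirected or balanced networks $\ell\le\log_2n$, and for the first two quantities the logarithm is necessary.

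We have not determined the best constant in \eqref{eq:directed} for directed graphs, nor the optimal loss for general demands at $\alpha=1/2$.

\end{document}
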